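# When Node Strengths Are Irrelevant: Correlated Anarchy Down to the Scale of a Single User

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the simplex game of Mertikopoulos and Moustakas, $N$ selfish users choose among $B$ wireless nodes by processing one of $M$ signals with one of $S$ random strategies. Their replica calculation indicates that, for fixed $B$ and $M/N$, the optimistic price of anarchy does not depend on the node strengths $y_r$. We prove this without replica assumptions and in a much wider range. Fix $S\ge2$, and put $\alpha=M(B-1)/N$ and $\varepsilon=B^{-1}\sum_r(1+Ny_r)^{-1}$. However $B$, $M$ and the strengths vary with $N$, the price of anarchy is asymptotic to that of a binary minority game whenever $\varepsilon S^{2/\alpha}\to0$. This condition cannot be relaxed to boundedness. If also $\alpha\to0$, the price of anarchy is asymptotic to $(1-1/S)e^{1/(S-1)-1}S^{-2/\alpha}$. Finally, for a fixed number of nodes with strengths bounded below and $M\gg\log N$, we compute it to within $o(1/N)$ at and beyond the threshold, where the strengths enter through a theta function.

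*Index Terms*—Wireless networks, price of anarchy, minority game, universality, vector balancing, cavity method

## I. Introduction

A device in range of several wireless networks must decide which one to join, and its throughput depends on how many others make the same decision. Mertikopoulos and Moustakas [1] proposed coordinating such devices with a public random signal. Their model, the *simplex game*, extends the minority game [2], [3] to many nodes of unequal strength.

The main finding of [1] is that the price of anarchy does not depend on the strengths and agrees with that of a binary game [1, Theorems 14 and 15]. The derivation assumes self-averaging and an analytic continuation in the number of replicas. It also keeps the number of nodes, their strengths and the number of signals per user fixed. A further assumption, replica symmetry, yields a formula that vanishes for short training signals. For the binary game, De Martino and Marsili [4] argued that this symmetry is broken, but their one-step correction also vanishes there.

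Rigorous work on related problems falls into two groups. The first concerns a number of constraints proportional to the number of variables. There, variational formulas have recently been obtained for Gaussian perceptrons and orthogonally invariant Ising models [5], [6]. Comparison arguments show that many optimal values are insensitive to the law of the disorder [7]–[10], even on sparse graphs of large degree [11]. In the fixed-parameter setting of [1], an argument of this kind suffices. Its error is additive, however, and is too large once the optimal value decays quickly.

The second group concerns random partitioning. Borgs, Chayes and Pittel [12] located the transition to perfect partitions in one dimension. Turner, Meka and Rigollet [13] found the sharp sup-norm discrepancy of Gaussian vectors in sublinear dimension. Altschuler and Niles-Weed [14] treated Bernoulli matrices up to constant factors. The simplex game combines several further difficulties: its loads are dependent integers, possibly on very different scales, and each load contains a random offset common to all strategy profiles.

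We recall the game in section II and reduce it to an optimization problem in section III. Section IV treats long and short training signals, and section V contains the results. We show that *node strengths are irrelevant as long as the frustration is large compared with the effect of misplacing one user per node* (theorem 7). For short signals, this theorem also gives the exact asymptotic constant. We then show that *the scale of this condition is optimal* (theorem 8). For a fixed number of comparable nodes, we compute *how the strengths enter once the condition fails* (theorem 9). All of this concerns the best equilibrium for the linearized payoff of [1]. We make no claim about learning dynamics.

The longer proofs are in the appendices. We add constraints one at a time, as is done for perceptrons [15], [16], and locate the optimum where the entropy vanishes, following Krauth and Mézard [17]. The main new step uses Cartan's estimate for entire functions to bound the cost of one constraint, even at single-user precision.

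Throughout, $S\ge2$ is fixed and $N\to\infty$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $S$.

## II. The Simplex Game

Consider $B\ge2$ nodes with strengths $0<y_1\le\dots\le y_B$ summing to one. We write
$$\rho_r=Ny_r,\qquad \bar\rho=N/B,\qquad k=B-1,\qquad d=Mk,\qquad \alpha=d/N,$$
and call $\rho_r$ the *nominal load* of node $r$.

*Definition 1 ([1]):* In a simplex game $\mathfrak G$, a *slot* is a pair $j=(i,s)$ of a user and one of his $S$ strategies. The set of all slots is $T$. For each signal $m\le M$, every slot is independently assigned to node $r$ with probability $y_r$. A *profile* $x\subset T$ contains one slot of each user, and $N^m_r(x)$ counts its slots assigned to $r$ under signal $m$. A user at node $r$ receives $1-N^m_r(x)/\rho_r$, and his payoff is the average of this over $m$.

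The *frustration* of a profile is $R(x)=H(x)/d$, where
$$H=\sum_{m=1}^M H_m,\qquad H_m(x)=\sum_{r=1}^B\frac{(N_r^m(x)-\rho_r)^2}{\rho_r}.$$
Mixed profiles are evaluated by expectation. The *price of anarchy* $R(\mathfrak G)$ is the least frustration of a Nash equilibrium, that is, of a constrained correlated equilibrium in the language of [1]. We also put $R_0=\min_xR(x)$.

By [1, Lemmas 2, 16 and 17], the nodes may be represented by vectors $\mathbf q_r\in\mathbb R^k$ with $\mathbf q_r\cdot\mathbf q_l=\delta_{rl}/y_r-1$. The vector $\mathbf c_j^m$ representing the node of slot $j$ is then centered with identity covariance, and
$$H_m(x)=|\mathbf b^m(x)|^2/N,\qquad \mathbf b^m(x)=\sum_{j\in x}\mathbf c^m_j. \tag{1}$$
The *binary reduction* $\mathfrak G_{\rm eff}$ has $N$ users, two equal nodes and $d$ signals.

Moving one user onto a balanced node adds $1/\rho_r$ to that node's term in $H_m$. This suggests the following parameter.

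*Definition 2:* The *granularity* of $\mathfrak G$ is $\varepsilon=\frac1B\sum_r(1+\rho_r)^{-1}$.

By convexity $\varepsilon\ge1/(1+\bar\rho)$, so the granularity of $\mathfrak G_{\rm eff}$ is at most that of $\mathfrak G$.

## III. Equilibria and Optimal States

Call a node *weak* if $\rho_r<1$. There are at most $2B\varepsilon$ weak nodes. Let $K_r^m\sim{\rm Bin}(NS,y_r)$ count all slots assigned to $r$ under signal $m$.

### A. The Cost of Selfishness

A profile of least frustration need not be an equilibrium. The resulting loss is controlled by the granularity.

*Lemma 3:* For any sequence of simplex games,
$$\sqrt{R_0}\le\sqrt{R(\mathfrak G)}\le\sqrt{R_0}+O_P(\sqrt\varepsilon).$$

*Proof:* The first inequality is immediate. For the second, use Rosenthal's potential [18],
$$P(x)=\sum_{m,r}N^m_r(N^m_r+1)/\rho_r .$$
A unilateral deviation changes $P$ by $-2M$ times the deviator's gain, so a minimizer $\hat x$ of $P$ is an equilibrium.

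Put $X_{mr}=(N_r^m-\rho_r)/\sqrt{\rho_r}$ and $a_{mr}=\mathbf 1\{\rho_r\ge1\}/(2\sqrt{\rho_r})$. Up to an additive constant,
$$P=|X+a|^2+\sum_{m}\sum_{r\text{ weak}}N^m_r/\rho_r .$$
We have $|a|^2\le\varepsilon d$. The last sum lies between $0$ and $U=\sum_m\sum_{r\text{ weak}}K^m_r/\rho_r$, and $\mathbf EU\le4S\varepsilon d$. Comparing $\hat x$ with a minimizer of $H=|X|^2$ gives $\sqrt{H(\hat x)}\le\sqrt{dR_0}+2|a|+\sqrt U$. ∎

### B. Removing the Weak Nodes

*Lemma 4:* Let $\varepsilon<1/4$, and merge all weak nodes into node $B$. The resulting game, marked by primes, has all nominal loads at least one and satisfies
$$\varepsilon'\le2\varepsilon,\qquad 0\le d-d'\le4\varepsilon d,\qquad \mathbf E|dR_0-d'R_0'|\le C\varepsilon d .$$

*Proof:* Fewer than half of the nodes are weak, so node $B$ is not weak, and the first two bounds follow. For every profile, $H_m-H'_m$ equals $\min_\theta\sum(N^m_r-\theta\rho_r)^2/\rho_r$, summed over the merged nodes. Taking $\theta=N_B^m/\rho_B$ gives
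$$0\le H_m-H_m'\le\sum_{r\text{ weak}}\Big[(K^m_r)^2/\rho_r+\rho_r(K^m_B/\rho_B)^2\Big].$$
Each summand is independent of the profile and has mean at most $C$. ∎

## IV. Long and Short Training Signals

For long signals, we compare with a Gaussian problem. Let
$$G(N,d)=\frac1{Nd}\,\mathbf E\min_x\Big|\sum_{j\in x}\mathbf g_j\Big|^2,$$
where the $\mathbf g_j$ are independent standard Gaussian vectors of $\mathbb R^d$. A union bound with $\mathbf P(\chi^2_d\le td)\le(et)^{d/2}$ gives
$$(1-e^{-d/2})\,e^{-2}S^{-2/\alpha}\le G(N,d)\le1. \tag{2}$$
An extra coordinate increases $d\,G(N,d)$ by an amount in $[0,1]$, since one may keep the old minimizer. Hence
$$|G(N,d)-G(N,d')|\le(d-d')/d\qquad(d'\le d). \tag{3}$$
In appendix A we prove:

*Lemma 5:* If all $\rho_r\ge1$, $\varepsilon\to0$ and $\alpha$ is bounded away from zero, then $R_0-G(N,d)\to0$.

For short signals, we compute $R_0$ directly. The random offset of the loads will enter through the constant
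$$h=\frac12\Big[\frac1{S-1}+\log\Big(1-\frac1S\Big)\Big]>0 .$$
To describe the effect of integrality, put $\nu=NS^{-2/\alpha}$ and
$$Q(\mathbf n)=\sum_r\frac{(n_r-Ny_r)^2}{y_r},\qquad \vartheta(\gamma)=\frac{\sum_{\mathbf n}e^{-\gamma Q(\mathbf n)/2}}{(2\pi)^{k/2}\prod_r\sqrt{y_r}},$$
where $\mathbf n$ ranges over the vectors of $\mathbb Z^B$ with sum $N$. Let $Q_{\min}$ be the minimum of $Q$ on this set. We distinguish two cases and attach a function $\psi$ to each.

* **Case I:** $\varepsilon S^{2/\alpha}\to0$. Here $\psi(t)=-\frac12\log t-h$.
* **Case II:** $B$ is fixed, the strengths have positive limits, the fractional parts of the $\rho_r$ converge, and $\nu\to\bar\nu\in(0,\infty)$. Then $\vartheta$ has a limit $\bar\vartheta$, and $\psi(t)=\frac1k\log\bar\vartheta(t/\bar\nu)-\frac12\log\bar\nu-h$.

In appendices B and C we prove:

*Lemma 6:* Let $\alpha\to0$ and all $\rho_r\ge1$. In either case,
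$$S^{2/\alpha}R_0\to\sup_{t>0}\,\{-2\psi(t)/t\}.$$

## V. The Price of Anarchy

We can now state the main result. The number of nodes, the number of signals and the strengths may all depend on $N$.

*Theorem 7 (Range of Strength Independence):* Fix $S\ge2$ and consider any sequence of simplex games with
$$\varepsilon\,S^{2/\alpha}\to0 . \tag{4}$$

(i) $R(\mathfrak G)/R(\mathfrak G_{\rm eff})\to1$. In particular, two sequences that satisfy (4) and share $N$ and $M(B-1)$ have asymptotically equal prices of anarchy.

(ii) If moreover $\alpha\to0$, then
$$S^{2/\alpha}R(\mathfrak G)\to e^{2h-1}=\Big(1-\frac1S\Big)e^{\frac1{S-1}-1}.$$

*Proof:* By passing to subsequences, assume that $\alpha\to0$ or that $\alpha$ is bounded away from zero. Merge the weak nodes by lemma 4. Condition (4) implies $\varepsilon/\alpha\to0$, so $S^{2/\alpha'}/S^{2/\alpha}\to1$ and the merged game also satisfies (4).

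If $\alpha\to0$, case I of lemma 6 gives the limit $\sup_t(\log t+2h)/t=e^{2h-1}$. By (4), the errors in lemmas 3 and 4 are negligible, which proves (ii). Otherwise, lemmas 3–5 and (3) give $R(\mathfrak G)-G(N,d)\to0$, and $G(N,d)$ is bounded away from zero by (2). Both arguments also apply to $\mathfrak G_{\rm eff}$, which proves (i). ∎

For fixed $B$, $\mathbf y$ and $M/N$, condition (4) is automatic, so Theorems 14 and 15 of [1] follow. In that setting, (2) also gives $R(\mathfrak G)\ge S^{-2/\alpha}/8$ w.h.p. The phase of zero frustration predicted by [1, eq. (32)] therefore does not exist.

The theorem also reaches well beyond that setting. At fixed $\alpha$, it only requires that all but a vanishing fraction of the nodes have diverging nominal load, however slowly it diverges. For $B=o(N)$ nodes of comparable strength, it applies whenever
$$M(B-1)\ge(2+\eta)\,\frac{N\log S}{\log(N/B)}$$
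for some fixed $\eta>0$.

We next show that the scale in (4) is the right one.

*Theorem 8 (Sharpness):* There is a constant $K=K(S)$ such that:

(i) every game with $\varepsilon S^{2/\alpha}\le1/K$ has $R(\mathfrak G)\le KS^{-2/\alpha}$ with probability at least $0.99$;

(ii) in every game with all $\rho_r\ge1$ and $\varepsilon S^{2/\alpha}\ge8K$, one can change each nominal load by at most one so that the new game surely has $R(\mathfrak G')\ge\varepsilon/4\ge2KS^{-2/\alpha}$.

*Proof:* The proof of theorem 7 shows that $S^{2/\alpha}R(\mathfrak G)$ is tight along every sequence satisfying (4). Counterexamples to (i) for $K=1,2,\dots$ would contradict this.

For (ii), round $\rho_1,\dots,\rho_k$ in turn to the nearest point of $\{\frac12,\frac32,\dots\}$, carrying each rounding error to the next node. Every carry has size at most $1/2$. Thus all loads stay positive and move by at most one. Since actual loads are integers, every profile has frustration at least $\frac1{4k}\sum_{r\le k}(1+\rho_r)^{-1}\ge\varepsilon/4$. ∎

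The change in (ii) alters $\varepsilon$ by at most a factor of two. Hence (4) cannot be weakened to $\varepsilon S^{2/\alpha}=O(1)$.

For a fixed number of comparable nodes, (4) says that $\nu\to\infty$. For bounded $\nu$, we obtain an explicit answer.

*Theorem 9 (Effect of the Strengths):* Fix $S$ and $B$, and let the strengths be bounded away from zero. If $M/\log N\to\infty$ and $\nu=NS^{-2/\alpha}$ is bounded, then $NR(\mathfrak G)-\Phi\to0$, where
$$\Phi=\sup_{\gamma>0}\frac1\gamma\Big[\log\nu+2h-\frac2k\log\vartheta(\gamma)\Big]. \tag{5}$$
Moreover, $\Phi=Q_{\min}/k$ whenever $\nu\le\nu_0:=e^{-2h}/(2\pi)$.

*Proof:* The expression in (5) tends to $Q_{\min}/k$ as $\gamma\to\infty$. For $\nu\le\nu_0$ it never exceeds this value, because $\vartheta(\gamma)\ge(2\pi)^{-k/2}e^{-\gamma Q_{\min}/2}$. This proves the last claim.

We now show that $NR_0-\Phi\to0$. Along subsequences, either case II holds or $\nu\to0$.

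In case II, the expression in (5) converges locally uniformly in $\gamma$. Uniformly in $N$, it is negative for small $\gamma$ and equals $Q_{\min}/k+O(1/\gamma)$ for $\gamma\ge1$. Its supremum therefore converges to the supremum of its limit, and lemma 6 with $t=\bar\nu\gamma$ gives the claim.

If $\nu\to0$, add signals up to the largest number $M'$ for which $\nu'\le\nu_0$. Then $\nu'\to\nu_0$. By the previous case, some profile has load vectors $\mathbf N^m$ with
$$\sum_{m\le M'}\big(Q(\mathbf N^m)-Q_{\min}\big)=o_P(M').$$
The terms are nonnegative, and a uniformly random set of $M$ of these signals has the law of the original game. Markov's inequality gives $NR_0=Q_{\min}/k+o_P(1)$.

It remains to find an equilibrium close to a minimizer $x^*$ of $R$. Concatenate the vectors in (1) over $m$, so that $|\mathbf b(x)|^2=dNR(x)$. Up to a constant, $NP(x)=|\mathbf b(x)|^2+\sum_{j\in x}|\mathbf c_j|^2$. Since $M\gg\log N$, Hoeffding's inequality gives, w.h.p. and uniformly in $j,j'$,
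$$\mathbf c_j\cdot\mathbf c_{j'}=d\,\delta_{jj'}+o(d).$$
Minimize $P$ over the profiles that differ from $x^*$ in at most $L$ users, where $L$ is a large constant. On this set, $NP=|\mathbf b|^2+\text{const}+o(d)$. At distance exactly $L$ we have $|\mathbf b(x)-\mathbf b(x^*)|^2=(2L+o(1))d$, whereas $|\mathbf b(x^*)|^2=O(d)$. For large $L$, the minimizer therefore lies at distance less than $L$, and so it is an equilibrium. Its value of $NR$ is at most $NR_0+o(1)$. ∎

## VI. Conclusions

Two scales govern the best equilibrium of the simplex game. The first, $S^{-2/\alpha}$, is the precision that the users' $S^N$ joint choices can achieve. The second, $\varepsilon$, reflects the fact that users are indivisible. When the first dominates, the nodes matter only through $M(B-1)$. When the second dominates, the strengths can matter at leading order. In the setting of theorem 9, with $\nu\le\nu_0$, the price of anarchy is the rounding error of the nominal loads, up to $o(1/N)$.

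We have not evaluated the price of anarchy at fixed $\alpha$, where theorem 7 reduces it to the Gaussian quantity $G(N,d)$. Nor have we considered worst-case equilibria.

## Appendix A
### Gaussian Comparison

We prove lemma 5 by interpolation, in the spirit of [7]. Replace $\mathbf c^m_j$ in (1) by $\sqrt t\,\mathbf c_j^m+\sqrt{1-t}\,\mathbf g^m_j$, with independent standard Gaussian vectors $\mathbf g_j^m$. For $\beta\ge1$, let $F=\beta^{-1}\log\sum_xe^{-\beta H(x)}$, with Gibbs average $\langle\cdot\rangle$.

Fix a pair $(j,m)$. Write $\mathbf c=\mathbf c_j^m$ and $\mathbf b=\mathbf b^m$, and let $\mathbf c'$ be an independent copy of $\mathbf c$. Let $f(\mathbf w)$ be the value of $F$ when $\sqrt t\,\mathbf c$ is replaced by $\mathbf w$. Note that $|\mathbf q_r|^2\le N$.

*A moment bound.* Fix $|\mathbf w|\le\sqrt N$ and nodes $r\ne l$. Let $\mathbf e$ be the unit vector along $\mathbf q_r-\mathbf q_l$, and put $D=\mathbf e\cdot\mathbf b/\sqrt N$. Condition on the other signals, on the projections of the Gaussian vectors onto $\mathbf e^\perp$, and on the node of every slot with $r$ and $l$ identified. Call this information $\mathcal F$.

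Then $H-D^2$ is $\mathcal F$-measurable. Given $\mathcal F$, the random contributions $\xi_i$ of the slots to $D$ are independent. They are centered, because $\mathbf e\cdot(y_r\mathbf q_r+y_l\mathbf q_l)=0$ and $\mathbf e$ is orthogonal to the other vertices. Also $\mathbf E\xi_i^2\le1/N$ and $\mathbf E\xi_i^4\le C/N$.

Removing the factor $e^{-\beta D^2}$ from the Gibbs weights can only increase $\langle D^4\rangle$, and the remaining weights are $\mathcal F$-measurable. Therefore
$$\mathbf E\langle D^4\rangle\le C+C\,\mathbf E\Big(\sum_{i\in T}\mathbf E[\xi_i^2\mid\mathcal F]\Big)^2+C\sum_{i\in T}\mathbf E\xi_i^4\le C .$$
Since $\mathbf q_r=\sum_ly_l(\mathbf q_r-\mathbf q_l)$, Jensen's inequality gives
$$\mathbf E\langle|\mathbf q_r\cdot\mathbf b|^3\rangle\le CN^{3/2}\sum_ly_l|\mathbf q_r-\mathbf q_l|^3 .$$
This is uniform in $\mathbf w$. Thus, at $\mathbf w=s\mathbf c$ with $0\le s\le1$,
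$$\mathbf E\langle|\mathbf c\cdot\mathbf b|^3+|\mathbf c'\cdot\mathbf b|^3\rangle\le CN^{3/2}\,\mathbf E|\mathbf c|^3 . \tag{6}$$

*Interpolation.* By Gaussian integration by parts, the pair $(j,m)$ contributes to $2\,\mathrm d\mathbf EF/\mathrm dt$ the amount
$$t^{-1/2}\,\mathbf E\,\partial_{\mathbf c}f(\sqrt t\,\mathbf c)-\mathbf E\,\partial^2_{\mathbf c'}f(\sqrt t\,\mathbf c).$$
As $\mathbf E\,\partial_{\mathbf c}f(0)=0$, both terms differ from $\mathbf E\,\partial_{\mathbf c}^2f(0)$ by at most $\sup_s\mathbf E|\partial_{\mathbf c}\partial^2_{\mathbf u}f(s\mathbf c)|$, with $\mathbf u\in\{\mathbf c,\mathbf c'\}$.

We have $|\partial_{\mathbf u}H|\le2|\mathbf u\cdot\mathbf b|/N$ and $|\partial_{\mathbf u}\partial_{\mathbf u'}H|\le2|\mathbf u||\mathbf u'|/N$. A third derivative of $f$ consists of $\beta^2$ times a third cumulant of first derivatives of $H$, and $\beta$ times three covariances of a first and a second derivative. By (6) and Hölder's inequality, its expected modulus is at most $C\beta^2N^{-3/2}\mathbf E|\mathbf c|^3$.

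Now $\mathbf E|\mathbf c|^3\le\sum_ry_r^{-1/2}\le B\sqrt{2N\varepsilon}$ and $|F+\min H|\le N\log S/\beta$. Summing over the $NSM$ pairs gives
$$|\mathbf ER_0-G(N,d)|\le C\beta^2\sqrt\varepsilon+C/(\alpha\beta),$$
which tends to zero for $\beta=\varepsilon^{-1/6}$.

Finally, resampling one signal raises $\min H$ by at most the new value of $H_m$ at the old minimizer. This value has second moment at most $4k^2$. The Efron–Stein inequality gives $\operatorname{Var}R_0\le4/M$, and $M\ge\alpha\bar\rho\to\infty$. ∎

## Appendix B
### The Cost of Balancing One Node

Let $J\subset T$, $n>0$, $0<p\le1/2$ and $0<\delta\le1/10$, and suppose that $v=np(1-p)\ge1/2$. A pair of profiles is *typical on $J$* if $|x\cap J|/n$ and $|x'\cap J|/n$ are within $\delta$ of $1$, and $|x\cap x'\cap J|/n$ is within $\delta$ of $1/S$.

Let $\mu$ be a probability measure on profiles, with average $\langle\cdot\rangle$. We call $(\mu,J)$ *regular* if $|J|/n$ is within $\delta$ of $S$ and atypical pairs have $\mu\otimes\mu$-mass at most $e^{-\sqrt v}$. For independent Bernoulli$(p)$ variables $\xi_j$ and $\beta\ge1$, put
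$$D(x)=v^{-1/2}\sum_{j\in x\cap J}(\xi_j-p),\qquad \Delta=-\log\big(\sqrt\beta\,\langle e^{-\beta D^2/2}\rangle\big).$$

*Lemma 10:* Let $(\mu,J)$ be regular.

(a) $\|\Delta_+\|_2\le C(1+\beta/v)$.

(b) For every $\eta>0$ there is $\delta_0>0$ such that $\mathbf E\max(\Delta,-1)\le h+\eta$ whenever $\delta$, $1/\beta$ and $\beta/v$ are at most $\delta_0$.

We use Cartan's estimate [19, Ch. I, Theorem 11] in the following form. Let $g$ be entire, with $g(u_0)\neq0$ and $|g|\le A$ on the disc $|u-u_0|\le2e\varrho$. For $0<s\le1/2$ and an absolute constant $C$,
$$\log|g(u)/g(u_0)|\ge-C\log(1/s)\,\log(A/|g(u_0)|)$$
holds on $|u-u_0|\le\varrho$, outside discs of total diameter at most $s\varrho$.

*Proof:* Jensen's inequality gives $\Delta\le\beta\langle D^2\rangle/2$, and hence
$$\|\Delta_+\|_4\le C\beta. \tag{7}$$
We may thus assume that $v$ is large. Put $L=\log v$ and $\Theta=v^{1/10}$. We also condition $\mu$ on the event that $a(x):=|x\cap J|/n$ is within $\delta$ of $1$. This preserves regularity and lowers $\Delta$ by at most $2e^{-\sqrt v}$.

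*Step 1: Fourier inversion.* Let $V(x)=\sum_{j\in x\cap J}\xi_j-\lfloor p|x\cap J|\rfloor$. For an integer $l$, put $X=(V-l)/\sqrt v$, so that
$$f_l:=\sqrt v\,\mu(V=l)=\frac1{2\pi}\int_{|\theta|\le\pi\sqrt v}\langle e^{\mathrm i\theta X}\rangle\,\mathrm d\theta .$$
A typical pair differs in at least $0.6\,n$ slots of $J$. Also $|1-p+pe^{\mathrm is}|\le e^{-cps^2}$ for $|s|\le\pi$. Expanding the square, we obtain for every deterministic complex function $w(x)$ and $|\theta|\le\pi\sqrt v$,
$$\mathbf E|\langle we^{\mathrm i\theta X}\rangle|^2\le\|w\|_\infty^2\big(e^{-c\theta^2}+e^{-\sqrt v}\big). \tag{8}$$
So the frequencies $|\theta|>\Theta$ contribute to $f_l$ at most a variable $\mathcal E$ that does not depend on $l$ and has $\mathbf E\mathcal E\le e^{-cv^{1/5}}$.

With $b$ equal either to the function $a$ or to the constant $1$, define
$$g(u)=\frac1{2\pi}\int_{-\Theta}^{\Theta}\langle e^{\mathrm i\theta(X+ub)}\rangle\,\mathrm d\theta .$$
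This function is entire, and real on the real axis. By (8),
$$\|g(u)\|_2\le Ce^{C|\operatorname{Im}u|^2}. \tag{9}$$

*Step 2: $g$ is rarely small.* Let $|l|\le\sqrt v$ and $2\le t\le4L$. We claim that, with probability at least $1-Ce^{-t}$, every $0<\sigma\le1/2$ satisfies
$$\operatorname{Leb}\{u\in[0,1]:|g(u)|<e^{-Ct\log(t/\sigma)}\}\le\sigma. \tag{10}$$

For the standard normal density $\varphi$,
$$\int_{\mathbb R}g\varphi=\langle\varphi(X/b)/b\rangle+O(e^{-c\Theta^2}).$$
By Bernstein's and Markov's inequalities, $\mu(|X|\le C\sqrt t)\ge1/2$ except with probability $Ce^{-t}$. On this event, $\int g\varphi\ge e^{-C_1t}$.

Take $\tau=C_2\sqrt t$ with $C_2$ large. By (9), $\int_{|u|>\tau}|g|\varphi\le e^{-C_1t}/2$ except with probability $e^{-t}$. Then $|g(u_0)|\ge e^{-C_1t}/2$ for some $u_0\in[-\tau,\tau]$. The mean value inequality and (9) also give $\sup_{|u|\le12\tau}|g|\le e^{Ct}$, except with probability $e^{-t}$. Cartan's estimate with $\varrho=2\tau$ and $s=\sigma/(2\tau)$ proves (10).

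*Step 3: a crude tail bound.* Take $b=1$, $l=0$, $t=4L$ and $\sigma=v^{-1/2}$. Except with probability $Cv^{-4}$, some $u\in[0,2/\sqrt v]$ has $|g(u)|\ge e^{-CL^2}$.

Interpolate $g$ at the $I=\lceil L^2\rceil$ points $i/\sqrt v$, $0\le i<I$. On the interval they span, the moduli of the Lagrange polynomials sum to at most $2^I$. Since $|g^{(I)}|\le\Theta^{I+1}$ on $\mathbb R$,
$$|g(u)|\le2^I\max_{0\le i<I}|g(i/\sqrt v)|+\Theta(\Theta/\sqrt v)^I .$$
The last term is at most $e^{-cL^3}$, and $|g(i/\sqrt v)-f_{-i}|\le\mathcal E$. Outside a further event of probability $v^{-4}$, we therefore have $f_{-i}\ge e^{-CL^2}$ for some $i<I$. It follows that
$$\mathbf P\big(\Delta>C(1+\beta/v)L^4\big)\le Cv^{-4}. \tag{11}$$

*Step 4: a fine tail bound.* Take $b=a$ and $|l|\le\sqrt v$. For $u\in[0,1]$, raise the Bernoulli parameter to $p'=p+u\sqrt v/n$ by the monotone coupling, keeping the centering of $V$. Mark the new quantities by a superscript $u$.

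The variable $X^u-X-ua$ is centered, with variance at most $2v^{-1/2}$. Step 1 also applies to $p'$, so
$$\mathbf E|f^u_l-g(u)|\le C\Theta^2v^{-1/4}=Cv^{-1/20}.$$
Apply (10) with $\sigma=e^{-t}$ and average over $u$. For $2\le t\le c\sqrt L$, we find a deterministic $u$ with $\mathbf P(f_l^u\le e^{-Ct^2})\le Ce^{-t}$.

The density of the original Bernoulli law with respect to the raised one has second moment
$$\Big(1+\frac{(p'-p)^2}{p'(1-p')}\Big)^{|J|}\le C .$$
By Cauchy–Schwarz, $\mathbf P(f_l\le e^{-Ct^2})\le Ce^{-t/2}$.

Now $e^{-\Delta}$ is at least $e^{-1-\beta/v}$ times the average of $f_l$ over $|l|\le\sqrt{v/\beta}$. Applying Markov's inequality to the fraction of small terms gives
$$\mathbf P\big(\Delta>C(t^2+\beta/v)\big)\le Ce^{-t/2}\qquad(2\le t\le c\sqrt L). \tag{12}$$
By (12), (11) and (7), the second moment of $\Delta_+/(1+\beta/v)$ is at most $C+CL^8e^{-c\sqrt L}+Cv^2\cdot v^{-2}$. This proves (a).

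*Step 5: the limit.* Let $\delta$, $1/\beta$ and $\beta/v$ tend to zero, and put $\omega=D(T)/S$. Uniformly over typical pairs, $(\omega,D(x)-\omega,D(x')-\omega)$ converges to three independent centered normals with variances $1/S$, $1-1/S$ and $1-1/S$. For each $\theta$, it follows that
$$\langle e^{\mathrm i\theta D}\rangle-e^{\mathrm i\theta\omega-(1-1/S)\theta^2/2}\to0\quad\text{in }L^2 .$$
Let $\varphi_\omega$ be the normal density with mean $\omega$ and variance $1-1/S$. By (8) and dominated convergence, $\sup_l|f_l-\varphi_\omega(l/\sqrt v)|\to0$. Hence
$$e^{-\Delta}\ge\sqrt{\beta/v}\sum_lf_l\,e^{-\beta(|l|+1)^2/(2v)}=\sqrt{2\pi}\,\varphi_\omega(0)+o_P(1).$$
Thus $\Delta\le\frac12\log(1-1/S)+\omega^2/(2-2/S)+o_P(1)$. The limit in law of the right side exceeds $-1$ and has mean $h$. Part (a) supplies uniform integrability, and (b) follows. ∎

## Appendix C
### Adding the Signals One at a Time

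We prove lemma 6. Fix $t>0$, and put $\beta=tS^{2/\alpha}$ and $\ell=\log\beta\asymp1/\alpha$. Constants may now depend on $t$ and on the sequence of games. In both cases,
$$\beta\varepsilon=O(1),\qquad\bar\rho\ge c\beta,\qquad M\ge\alpha\bar\rho\ge c\beta/\ell,\qquad d\ge cN/\log N. \tag{13}$$

Let $\zeta=\beta^{-k/2}$ in case I and $\zeta=N^{-k/2}\vartheta(\beta/N)$ in case II. In both, $\zeta=\beta^{-k/2}e^{O(k)}$. Define
$$W_m=e^{-\frac\beta2(H_1+\dots+H_m)},\qquad Z_m=\sum_xW_m(x),\qquad\Lambda_m=N\log S+m\log\zeta-mkh .$$
Then $\Lambda_M/d\to\psi(t)$. Our aim is to compare $\log Z_m$ with $\Lambda_m$.

We reveal each signal node by node. Let $J_r$ be the set of slots assigned to nodes $r,\dots,B$, and let $n_r=\rho_r+\dots+\rho_B$. For $r\le k$, put $p_r=\rho_r/n_r\le1/2$ and $v_r=\rho_r(1-p_r)$. Given the past, each slot of $J_r$ goes to node $r$ independently with probability $p_r$. We call this a *step*, and write $D_r$ for the corresponding variable of appendix B. We have
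$$n_r\ge(B-r+1)\bar\rho,\qquad\sum_{r\le k}1/v_r\le8k\varepsilon. \tag{14}$$

For a set $A$ of $uN$ slots, induction on $r$ gives the classical partition of chi-square [20]:
$$\sum_{l<r}D_l(A)^2=\sum_{l<r}\frac{(N_l(A)-u\rho_l)^2}{\rho_l}+\frac{(|A\cap J_r|-un_r)^2}{n_r}. \tag{15}$$
In particular, the signal contributes $\sum_{r\le k}D_r(x)^2$ to $H(x)$. We will also use
$$\sup_z\sum_{i\in\mathbb Z}e^{-\beta(i-z)^2/(2v)}\le1+\sqrt{2\pi v/\beta}. \tag{16}$$

*Lemma 11:* For every $\eta>0$, w.h.p. $\log Z_m\le\Lambda_m+\eta d$ for all $m\le M$.

*Proof:* Fix $m$. Sums below run over the $mk$ steps of the first $m$ signals. Call $x$ *low* if $\sum D(x)^2\le d/\sqrt\beta$. The other profiles contribute at most $S^Ne^{-\sqrt\beta d/2}\le e^{\Lambda_m}$ to $Z_m$.

A step is *accurate* for a set $A$ of $uN$ slots if $|A\cap J_r|/n_r$ is within $1/\ell$ of $u$. This property is known before the step is taken. By (14) and (15), if $\sum D(A)^2\le3\ell d$, then at most $3\ell^3d/\bar\rho=o(d/\ell)$ steps are inaccurate.

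We first claim that
$$\mathbf E[W_m(x);\ x\text{ low}]\le\zeta^me^{o(d)}. \tag{17}$$
In case II, this is the multinomial local limit theorem. In case I, a binomial law of variance $s^2$ has atoms at most $(2\pi s^2)^{-1/2}+C/s^2$. By (16), at an accurate step the conditional mean of $e^{-\beta D^2/2}$ is then at most
$$\beta^{-1/2}\exp\big(C/\ell+C\sqrt{\beta/v_r}\big).$$
The product over accurate steps of $e^{-\beta D^2/2}$ divided by this bound is a supermartingale. The exponents sum to $o(d)$ by (14), and the inaccurate steps cost a factor $\beta^{o(d/\ell)}$. This proves (17).

The term $mkh$ comes from the unused slots $x^c=T\setminus x$. Let $z$ be standard normal, and put $\phi(u)=\min\{u^2/(2S(S-1)),\,A_0\}$. As $A_0\to\infty$,
$$h':=\mathbf E\phi(\sqrt S z)-\log\mathbf Ee^{\phi(\sqrt{S-1}\,z)}\to h .$$
Fix $A_0$ so that $h'\ge h-\eta/4$.

All but $o(d)$ steps have $v_r\ge\ell$. At these steps, $D(T)$ is asymptotically normal with variance $S$. The signals are independent and $M\to\infty$. So there is an event $\mathcal A$, holding w.h.p., on which for all $m$
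$$\sum D(T)^2\le\ell d,\qquad\sum\phi(D(T))\ge mk\,\mathbf E\phi(\sqrt Sz)-o(d).$$
Since $D(x^c)=D(T)-D(x)$ and $\phi$ is Lipschitz, on $\mathcal A$ every low profile satisfies
$$\sum D(x^c)^2\le3\ell d,\qquad\sum\phi(D(x^c))\ge mk\,\mathbf E\phi(\sqrt Sz)-o(d). \tag{18}$$

Consider a step that is accurate for $x^c$ and has $v_r\ge\ell$. The conditional mean of $e^{\phi(D(x^c))}$ there is $(1+o(1))\mathbf Ee^{\phi(\sqrt{S-1}z)}$. On the event (18), only $o(d)$ other steps occur, and $\phi$ is bounded. The same supermartingale argument therefore bounds the probability of (18) by $e^{-mkh'+o(d)}$.

The event (18) is independent of the slots in $x$. By (17), the expected contribution of low profiles on $\mathcal A$ is at most $e^{\Lambda_m+\eta d/2}$. Markov's inequality and a union bound over $m$ finish the proof. ∎

For the reverse inequality, call a measure $\mu$ on profiles *$(\delta,\kappa)$-spread* if
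$$\mu\otimes\mu\big(\big|\,|x\cap x'|/N-1/S\,\big|>\delta/2\big)\le e^{-\kappa d}. \tag{19}$$

*Lemma 12:* For all $\kappa,\eta>0$ there is $\delta\in(0,1/10]$ such that the following holds for large $N$, uniformly over deterministic $(\delta,\kappa)$-spread measures. The variable $Y=-\log(\langle e^{-\beta H_1/2}\rangle/\zeta)$ satisfies $Y\le\Gamma+\Xi$, where
$$\mathbf E\Gamma\le k(h+\eta),\qquad\mathbf E\Gamma^2\le Ck^2,\qquad\Xi\ge0,\qquad\mathbf E\Xi=o(k).$$

*Proof:* Let $w_r=\exp(-\frac\beta2\sum_{l<r}D_l^2)$, and let $\mu_r$ be proportional to $w_r\mu$. Write $\Delta_r$ for the variable of appendix B associated with $(\mu_r,J_r,n_r,p_r)$. Then
$$\langle w_r\rangle=\beta^{-(r-1)/2}\exp\Big(-\sum_{l<r}\Delta_l\Big). \tag{20}$$
Call step $r$ regular if $(\mu_r,J_r)$ is regular, and put
$$\Sigma=\sum_{r\text{ regular}}(\Delta_r)_+,\qquad\Xi=\frac\beta2\sum_{r\text{ irregular}}\langle D_r^2\rangle_{\mu_r}.$$
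By lemma 10(a), (13) and (14), $\|\Sigma\|_2\le Ck$, with $C$ independent of $\delta$.

*Irregular steps are rare.* Let $U_r$ be the $\mu\otimes\mu$-integral of $w_r(x)w_r(x')$ over pairs that are atypical on $J_r$. Consider a pair outside the event in (19). Replace the multinomial counts of $x\cap x'$, $x\setminus x'$ and $x'\setminus x$ by independent Poisson counts with the same means. For expectations of nonnegative functions, this costs a factor of at most $(3\sqrt N)^3$.

Atypicality on $J_r$ involves only the nodes $r,\dots,B$ and has probability at most $6e^{-c\delta^2n_r}$. By (15), applied before the replacement, $w_r\le\prod_{l<r}e^{-\beta(N_l-\rho_l)^2/(2\rho_l)}$, which involves only the other nodes. At node $l$, the counts of $x\setminus x'$ and $x'\setminus x$ have atoms at most $C/\sqrt{\rho_l}$. Using (16), (13) and (14), we get
$$\mathbf EU_r\le e^{-\kappa d}+N^{3/2}C^k\beta^{1-r}e^{-c\delta^2n_r}.$$

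Put $s_r=\min(n_r,d)$. Note that $k\ell=o(d)$, and that $n_r\ge k$ implies $n_r\ge\sqrt{k\bar\rho}\ge\sqrt{N/2}$. So there are $K_1\ge1$ and $c_1>0$, depending on $\delta$ and $\kappa$, such that $\mathbf EU_r\le\beta^{1-r}e^{-4c_1s_r}$ whenever $n_r\ge K_1k$. By Markov's and Chernoff's inequalities, outside an event of probability $O(N^{-10})$, all such $r$ satisfy
$$U_r\le\beta^{1-r}e^{-3c_1s_r},\qquad\big||J_r|/n_r-S\big|\le\delta .$$

Work outside this event, and suppose that $r$ is the first irregular step. If $n_r\ge K_1k$ and $\Sigma\le c_1s_r$, then (20) gives
$$U_r/\langle w_r\rangle^2\le e^{-c_1s_r}\le e^{-\sqrt{v_r}},$$
so the step would be regular. Hence either $\Sigma>c_1d$ or $n_r\le K_1k+\Sigma/c_1$.

The first alternative has probability $O(M^{-2})=o(1/\beta)$. When it fails, the second is impossible in case II, where $n_r\ge N/B\gg d$. In case I, the second alternative leaves at most $(K_1k+\Sigma/c_1)/\bar\rho$ steps by (14), and $\beta/\bar\rho\to0$. In both cases, the number $I$ of irregular steps therefore has $\mathbf EI=o(k/\beta)$.

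The conditional mean of $\langle D_r^2\rangle_{\mu_r}$ is at most $|J_r|/n_r$. Consequently,
$$\mathbf E\Xi\le\beta S\,\mathbf EI+\beta\sum_r\mathbf E\big(|J_r|/n_r-2S\big)_+\le o(k)+C\beta ke^{-c\bar\rho}=o(k).$$

*The main term in case I.* Take $\Gamma=\sum_{r\text{ regular}}\max(\Delta_r,-1)$. Then $Y\le\Gamma+\Xi$ by Jensen's inequality, and $|\Gamma|\le\Sigma+k$. Let $\delta\le\delta_0$, with $\delta_0$ from lemma 10(b) for the tolerance $\eta/2$. Each step with $v_r\ge\beta/\delta_0$ contributes at most $h+\eta/2$ to $\mathbf E\Gamma$. By lemma 10(a), the others contribute at most $C(1+1/\delta_0)\sum_r\beta/v_r=o(k)$ in total.

*The main term in case II.* Here $Y\le\Sigma+Ck+\Xi$, and we take $\Gamma=\min\{\max(Y,-k),\,\Sigma+Ck\}$. Only the bound on $\mathbf E\Gamma$ remains. It suffices to show that $\limsup\mathbf E\Gamma\le kh$ along any sequence of spread measures with $N\to\infty$ and $\delta\to0$.

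Let $\mathbf X(x)=(N_r(x)-\rho_r)_{r\le k}/\sqrt N$, with covariance matrix $\mathsf C$, and let $\boldsymbol\omega=(K^1_r/S-\rho_r)_{r\le k}/\sqrt N$. The strengths are bounded below. So, as in (8),
$$\mathbf E|\langle e^{\mathrm i\boldsymbol\theta\cdot\mathbf X}\rangle|^2\le e^{-c|\boldsymbol\theta|^2}+e^{-\kappa d}\qquad\text{on }[-\pi\sqrt N,\pi\sqrt N]^k .$$
For pairs outside the event in (19), the vectors $\boldsymbol\omega$, $\mathbf X(x)-\boldsymbol\omega$ and $\mathbf X(x')-\boldsymbol\omega$ are asymptotically independent normals. Their covariances are $\mathsf C/S$, $(1-1/S)\mathsf C$ and $(1-1/S)\mathsf C$.

Fourier inversion, as in step 5 of appendix B, now shows that $N^{k/2}\mu(\mathbf X=\mathbf u)$ is within $o_P(1)$ of the $\mathcal N(\boldsymbol\omega,(1-1/S)\mathsf C)$ density, uniformly over lattice points $\mathbf u$. The weights $e^{-\beta Q/(2N)}$ are uniformly summable and $\det\mathsf C=\prod_ry_r$. Summing against them shows that $Y$ converges in law to
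$$\frac k2\log\Big(1-\frac1S\Big)+\frac{\chi_k^2}{2(S-1)} .$$
This variable exceeds $-k$ and has mean $kh$. Since $\mathbf E\Gamma^2\le Ck^2$, the claim follows. ∎

It remains to check that the Gibbs measure stays spread as signals are added. This holds as long as the limiting entropy $\mathsf s(t)=\psi(t)-t\psi'(t)$ is positive.

*Lemma 13:* If $\mathsf s(t)>0$, then $d^{-1}\log Z_M\to\psi(t)$.

*Proof:* Lemma 11 gives the upper bound. Since $(\psi/t)'=-\mathsf s/t^2<0$, there is $t'>t$ with $5\kappa:=\psi(t)-(t/t')\psi(t')>0$. Let $0<\eta\le\kappa/2$, and take $\delta$ from lemma 12. We need three estimates, each of which holds w.h.p. simultaneously for all $m$.

*No profile is too heavy.* Mark quantities at $t'$ by primes. Then $\max_xW_m(x)\le(Z'_m)^{t/t'}$. The function $(t/t')\Lambda'_m-\Lambda_m$ is affine in $m$, and it is at most $-4\kappa d$ at both $m=0$ and $m=M$. By lemma 11,
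$$\max_xW_m(x)\le e^{\Lambda_m-4\kappa d+\eta d}. \tag{21}$$

*Distant pairs have the expected overlap.* Call $x,x'$ *distant* if they differ in $n\ge\alpha^2N$ users. By Poissonization, the multinomial counts of $x'\setminus x$ have atoms at most
$$3\sqrt n\prod_{r\le B}(ny_r)^{-1/2}\le(C/\alpha)^k\prod_{r\le k}\rho_r^{-1/2}.$$
By (16), the conditional mean of $e^{-\beta H_1(x')/2}$, given the slots of $x$, is at most $(C/\alpha)^k\beta^{-k/2}$. The same bound holds for the mean of $e^{-\beta H_1(x)/2}$. As $d\log(1/\alpha)=o(N)$,
$$\mathbf E\,W_m(x)W_m(x')\le S^{-2N}e^{2\Lambda_m+o(N)}.$$
By Hoeffding's inequality, at most $2S^{2N}e^{-\delta^2N/2}$ pairs lie in the event in (19). By Markov's inequality, the distant pairs among them satisfy
$$\sum W_m(x)W_m(x')\le e^{2\Lambda_m-\delta^2N/3}. \tag{22}$$

*The costs add up.* Let $\pi_m=W_m/Z_m$. If $\pi_{m-1}$ is spread, let $\Gamma_m,\Xi_m$ be the variables of lemma 12 for signal $m$. Otherwise set both to zero. Doob's $L^2$ inequality bounds the martingale part of $\sum\Gamma_m$ by $O_P(k\sqrt M)=o_P(d)$, and $\sum\Xi_m=o_P(d)$. Hence
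$$\sum_{i\le m}(\Gamma_i+\Xi_i)\le mkh+2\eta d. \tag{23}$$

Assume (21)–(23), and suppose that $\pi_0,\dots,\pi_{m-1}$ are spread. By (23), $\log Z_m\ge\Lambda_m-2\eta d$. By (21), every atom of $\pi_m$ is then at most $e^{-5\kappa d/2}$. Each profile has at most $(eS/\alpha^2)^{\alpha^2N}=e^{o(d)}$ profiles that are not distant from it. Together with (22), this bounds the left side of (19) for $\pi_m$ by
$$e^{-2\kappa d}+e^{-\delta^2N/3+4\eta d}\le e^{-\kappa d}.$$
So $\pi_m$ is spread. By induction, $\log Z_M\ge\Lambda_M-2\eta d$, and $\eta$ can be taken arbitrarily small. ∎

*Proof of lemma 6:* Since $e^{-\beta dR_0/2}\le Z_M$, lemma 11 gives, for every $t>0$,
$$S^{2/\alpha}R_0\ge-2\psi(t)/t-o_P(1).$$

For the converse, $\psi$ is smooth, convex and nonincreasing, and it tends to $+\infty$ as $t\downarrow0$. Thus $\mathsf s$ is nonincreasing, and it is positive exactly on an interval $(0,t_*)$ with $0<t_*\le\infty$. For $t_1<t<t_*$,
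$$Z_M(t)\le Z_M(t_1)\exp\big(-(t-t_1)S^{2/\alpha}dR_0/2\big).$$
Apply lemma 13 to both sides and let $t_1\uparrow t$. This yields
$$S^{2/\alpha}R_0\le-2\psi'(t)+o_P(1)=-\frac{2\psi(t)}t+\frac{2\,\mathsf s(t)}t+o_P(1).$$
As $t\uparrow t_*$, we have $\mathsf s(t)/t\to0$, whether $t_*$ is finite or not. The two bounds therefore agree. ∎
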